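\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Xe}{X^0_{\rm ext}}
\newcommand{\hXe}{\widehat X_{\rm ext}}
\newcommand{\spn}[1]{\operatorname{span}\langle #1\rangle}
\newcommand{\sn}[2]{\|\sin\angle(#1,#2)\|}

\title{Consistent estimation in the linear errors-in-variables regression is equivalent to testing the rank of the design}
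\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the functional linear errors-in-variables model with Gaussian errors, whose covariance matrix is either known or completely unknown. The design ranges over an arbitrary class. We prove that the regression coefficients can be estimated consistently if and only if the full rank of the design can be detected consistently, up to an arbitrarily small change in the scale of the design. In the same sense, the minimax estimation error is of order $(\log(e/\alpha))^{-1/2}$, where $\alpha$ is the minimax error probability of the test. The constants depend neither on the sample size nor on the class. For estimation it is enough that each one-dimensional projection of the design be detectable, however ill-conditioned the design is. Sharp consistency conditions follow for sparse designs, for ordered designs, and for designs with small kurtosis.
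\end{abstract}

\section{Introduction}

Let $a_1^0,\dots,a_m^0\in\R^n$ be unknown nonrandom vectors and let $X_0$ be an unknown $n\times d$ matrix. In the functional errors-in-variables model the observations are
\begin{equation}\label{model}
a_i=a_i^0+\tilde a_i,\qquad b_i=X_0^\top a_i^0+\tilde b_i,\qquad i=1,\dots,m.
\end{equation}
In this paper the error vectors $(\tilde a_i,\tilde b_i)$ are independent with the law $N(0,\Sigma)$. The matrix $A_0=[a_1^0,\dots,a_m^0]^\top$ is called the design. We ask what must be known about the design for $X_0$ to be consistently estimable.

For known $\Sigma$, the usual answer is an eigenvalue condition. Gleser \cite{Gl}, Gallo \cite{Ga}, Kukush and Van Huffel \cite{KV} and Shklyar \cite{Sh} proved consistency of the total least squares (TLS) estimator under successively weaker assumptions. For Gaussian errors, \cite{Sh} requires only
\begin{equation}\label{shk}
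\lambda_{\min}(A_0^\top A_0)/\sqrt m\to\infty,
\end{equation}
and puts no restriction on the largest eigenvalue. But TLS uses the observations only through their Gram matrix. It cannot exploit a design that is sparse, ordered or smooth, and for such designs \eqref{shk} is far from necessary.

For unknown $\Sigma$, the classical answers are of other kinds. They use a known grouping of the true points (Wald \cite{Wa}), higher cumulants (Geary \cite{Ge}), or non-normality of the regressor (Reiers\o l \cite{Re}).

We give one criterion for both situations and for every class of designs. The matrix $X_0$ is not identifiable when $\operatorname{rk}A_0<n$. We show that \emph{a test which tells the class from the rank-deficient designs can be converted into an estimator of $X_0$, and conversely}. The testing problem does not involve $X_0$, and the test returns a single bit. Yet its error probability determines the minimax rate of estimation. The conversion loses an arbitrarily small fraction of the signal strength, so sharp constants in thresholds are preserved.

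We also show that a rank test can be built from a test for one-dimensional projections of the design. Hence the Euclidean norm in $\lambda_{\min}(A_0^\top A_0)=\min_{\|u\|=1}\|A_0u\|^2$ can be replaced by any feature that makes the vector $A_0u$ detectable in noise. As in \cite{Sh}, the largest eigenvalue plays no role. Unlike \cite{Sh}, we rely on normality of the errors.

Section~\ref{s:model} defines the model, the testing problem and the estimator. Earlier results are reviewed in Section~\ref{s:known}. The new theorems and their corollaries are stated in Section~\ref{s:main}, and the argument is outlined in Section~\ref{s:sketch}. Section~\ref{s:classical} collects classical tools. Complete proofs are in the appendix (Section~\ref{s:proofs}).

\subsection*{Notations}
Put $p=n+d$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Lipschitz constants refer to the Frobenius norm $\|\cdot\|_F$. The column space of $M$ is $\spn M$, and $P_V$ is the orthogonal projector onto $V$. For subspaces of equal dimension,
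\[
\sn{V_1}{V_2}=\|P_{V_1}-P_{V_2}\|=\|P_{V_1}(I-P_{V_2})\|;
\]
a matrix in this expression stands for its column space. A \emph{frame} is a $p\times n$ matrix with orthonormal columns. The vectors $e_j$ form the standard basis.

The letter $Z$ denotes a matrix or vector with independent $N(0,1)$ entries, independent of everything else, and $\E_Z$ is the expectation over $Z$ alone. The standard normal distribution function is $\Phi$.

Positive constants $c$ and $K$ may change from line to line. Unless stated otherwise, they depend only on $n$, $d$ and the scale parameters $\rho,\tau$. In asymptotic statements $m\to\infty$, the numbers $n,d$ are fixed, and classes of designs depend on $m$.

\section{The model and the estimator}\label{s:model}

\subsection{Statistical model}
Let $C$ be the $m\times p$ matrix with rows $(a_i^\top,b_i^\top)$. Put $C_0=A_0[I,\,X_0]$ and $\Xe=\left(\begin{smallmatrix}X_0\\-I\end{smallmatrix}\right)$, so that $C_0\Xe=0$. We treat two cases in parallel.
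\begin{description}
\item[Case I.] The matrix $\Sigma$ is known and nonsingular. Put $\Gamma=\Sigma$.
\item[Case II.] The matrix $\Sigma$ is unknown and may be singular. Put $\Gamma=\E\,C^\top C/m=\Sigma+C_0^\top C_0/m$. We assume only that $\Gamma$ is nonsingular.
\end{description}
The rows of $C_0\Gamma^{-1/2}$ lie in the $n$-dimensional subspace $V=\spn{\Gamma^{1/2}\Xe}^\perp$. If $U$ is a frame spanning $V$, then
\begin{equation}\label{std}
C_0\Gamma^{-1/2}=SU^\top
\end{equation}
for an $m\times n$ matrix $S$, which we call a \emph{standardized design}. It equals $A_0$ times a nonsingular $n\times n$ matrix. In Case I this factor does not depend on $m$. In Case II the eigenvalues of $S^\top S/m$ lie in $[0,1]$; they are the reliability ratios.

An estimator is a $p\times d$ matrix $\hXe$ of rank $d$, computed from $C$ and possibly from auxiliary randomness. Its loss is
\[
\ell=\sn{\Gamma^{1/2}\hXe}{\Gamma^{1/2}\Xe}.
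\]
Call a matrix $S$ with $m$ rows \emph{admissible} if $\|S\|^2\le m$ in Case II; in Case I every such matrix is admissible. A \emph{class} $\cD$ is any nonempty set of admissible $m\times n$ matrices. Its minimax risk is
\[
r(\cD)=\inf_{\hXe}\ \sup\ \E\,\ell,
\]
where the supremum is over all values of the unknown parameters for which \eqref{std} holds with some $S\in\cD$. We call $\cD$ \emph{estimable} if $r(\cD)\to0$.

\begin{rem}
Let $\Sigma$ be nonsingular, and define $\ell_\Sigma$ like $\ell$, with $\Sigma$ in place of $\Gamma$. Then $\ell_\Sigma\le\ell$. Indeed, with $X=\Xe$, the squared cosine between $\Gamma^{1/2}x$ and $\spn{\Gamma^{1/2}X}$ is $x^\top\Gamma X(X^\top\Gamma X)^{-1}X^\top\Gamma x/x^\top\Gamma x$, and we have $\Gamma X=\Sigma X$ and $\Gamma\ge\Sigma$. The two losses are equal in Case I. They are of the same order in Case II if the reliability ratios stay away from $1$.

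Define $\widehat X$ by $\spn\hXe=\spn{\left(\begin{smallmatrix}\widehat X\\-I\end{smallmatrix}\right)}$. By \cite[Theorem 8.3]{Sh}, for small $\ell$ this matrix exists and $\|\widehat X-X_0\|\le K(\Sigma,X_0)\,\ell$.
\end{rem}

\subsection{The rank test}
For an admissible matrix $S$ with any number of columns, let $\bP_S$ be the law of
\[
S+Z\quad\text{in Case I},\qquad S+Z\,(I-S^\top S/m)^{1/2}\quad\text{in Case II},
\]
and let $\bE_S$ be the corresponding expectation. In both cases $C\Gamma^{-1/2}\sim\bP_{SU^\top}$. A comparison of means and covariances gives the following rule. If $\|M\|\le1$, then
\begin{equation}\label{rule}
Y\sim\bP_S\quad\Longrightarrow\quad Y\circ M:=YM+Z(I-M^\top M)^{1/2}\sim\bP_{SM}.
\end{equation}

Let $\cN$ be the set of admissible $m\times n$ matrices of rank less than $n$. Given $Y\sim\bP_S$, we test $S\in\cN$ against $S\in\cD$. A test is a measurable function $\phi\colon\R^{m\times n}\to[0,1]$. Put
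\[
\alpha(\cD)=\inf_\phi\Bigl\{\sup_{S\in\cN}\bE_S\phi+\sup_{S\in\cD}\bE_S(1-\phi)\Bigr\},
\qquad R(\cD)=\sqrt{\log\bigl(e/\alpha(\cD)\bigr)}\in[1,\infty].
\]
We call $\cD$ \emph{detectable} if $\alpha(\cD)\to0$. For a class $\cA\subset\R^m$ of vectors we use these definitions with $n=1$. Then $\cN=\{0\}$, and the problem is to detect a signal in white noise.

For $0<\rho\le1$, let
\[
\cD_\rho=\{S\text{ admissible}:\ SM\in\cD\text{ for some $n\times n$ matrix $M$ with }\|M\|\le1/\rho\}.
\]
These are the designs that are at least $\rho$ times as strong as some design in $\cD$. Note that $\cD\cup\rho\cD\subset\cD_\rho$ and $(\cD_\rho)_{\tau}\subset\cD_{\rho\tau}$. Call $\cD$ \emph{increasing} if $\cD_1=\cD$. An example is $\{S:\lambda_{\min}(S^\top S)\ge\lambda\}$. For an increasing class in Case I, $\cD_\rho$ is simply $\rho\cD$.

\subsection{The estimator}\label{s:est}
The estimator is built from a test statistic of the following kind. Lemma~\ref{l:smooth} produces such a statistic from any test, by an explicit formula.

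\begin{defn}
A $1$-Lipschitz function $f\colon\R^{m\times n}\to[0,h]$ \emph{separates $\cD$ with margin $h>0$} if
\[
\bP_S(f>0)\le e^{-h^2/2}\ \text{ for }S\in\cN,\qquad \bP_S(f<h)\le e^{-h^2/2}\ \text{ for }S\in\cD.
\]
\end{defn}

Fix $\tau\in(0,1)$ and put $\eta=(1-\tau)/4$, $\kappa=1-2\eta$. Let $\pi$ be a smooth probability density on $\R^{n-1}$ supported in $\{\|b\|\le\eta\}$. Put $K_0=1+\int\|\nabla\pi\|$ and $\varepsilon=\min\{\eta,1/(16K_0)\}$. If $n=1$, then $K_0=1$, and the objects $b$, $\pi$, $Q_1$ below are omitted. Let $\cQ$ be a finite $\varepsilon$-net in the set of frames, in the spectral norm.

For an $m\times p$ matrix $\bar C$, define
\[
F(W)=\E_Z f(\bar C\circ W),\qquad W\in\R^{p\times n},\ \|W\|<1.
\]
The function $F$ is smooth, being a nondegenerate Gaussian integral of a bounded function. Write $Q\in\cQ$ as $[Q_1,\,u]$, where $u$ is the last column, and put
\begin{equation}\label{gq}
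W_Q(b,t)=[\kappa Q_1,\ Q_1b+t\kappa u],\qquad
g_Q=\kappa\int_0^1\!\!\int\nabla F\bigl(W_Q(b,t)\bigr)e_n\,\pi(b)\,db\,dt\in\R^p.
\end{equation}
Here $\|W_Q(b,t)\|\le1-\eta$. Let $G$ be the matrix with rows $g_Q^\top$, $Q\in\cQ$. Let $\widehat L(\bar C)$ be the span of orthonormal eigenvectors of $G^\top G$ for its $d$ smallest eigenvalues. Thus we apply ordinary TLS to the pseudo-observations $g_Q$, whose number does not depend on $m$.

The estimator is defined by
\begin{align}
\spn\hXe&=\Sigma^{-1/2}\,\widehat L(C\Sigma^{-1/2})&&\text{in Case I},\label{est1}\\
\spn\hXe&=\widehat\Gamma^{-1/2}O\,\widehat L\bigl(\tau C\widehat\Gamma^{-1/2}O+\sqrt{1-\tau^2}\,Z\bigr)&&\text{in Case II}.\label{est2}
\end{align}
In \eqref{est2}, $\widehat\Gamma=C^\top C/m$, and $O$ is an independent uniformly distributed orthogonal matrix. If $\widehat\Gamma$ is singular, the estimator is arbitrary.

\section{Known consistency results}\label{s:known}

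Our starting point is the following theorem.

\begin{thm}[Shklyar \cite{Sh}, Theorem 3.5]\label{t:shk}
Let the errors in \eqref{model} be independent and centered, not necessarily Gaussian, with a common known covariance matrix $\Sigma$ such that $\operatorname{rk}(\Sigma\Xe)=d$. Suppose that, for some $\nu\in[1,2]$, their moments of order $2\nu$ are bounded and $m^{-1/\nu}\lambda_{\min}(A_0^\top A_0)\to\infty$. Then the TLS estimator is consistent.
\end{thm}

In Case I, the singular subspace bound of Cai and Zhang \cite{CZ} gives the rate $\sqrt{\lambda+m}/\lambda$ when $\lambda_{\min}(S^\top S)\ge\lambda$. They also prove a matching lower bound under a restriction on the rank.

The model is the canonical form of regression with many instruments \cite{An}. There, the analogue of \eqref{shk} is sufficient for consistency by Chao and Swanson \cite{CS}. It is necessary when nothing else is known about the first stage, by Mikusheva and Sun \cite{MS}. Sparsity is known to allow weaker sufficient conditions \cite{BCCH,MS2}.

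For a single random regressor and Gaussian errors with unknown $\Sigma$, Reiers\o l \cite{Re} proved that the slope is identifiable exactly when the regressor is not normal. Efficient estimation in that setting is studied by Bickel and Ritov \cite{BR}.

Detection and estimation have been compared in other low-rank models. Their thresholds coincide in the spiked Wigner model with a product prior \cite{EKJ}. A reduction of detection to estimation for a vector planted in a subspace is given in \cite{MW}. The general construction of estimators from tests \cite{Bi} uses tests between many pairs of parameter values, whereas we use one test against non-identifiability. We know of no earlier criterion for model \eqref{model} that applies to an arbitrary class of designs.

\section{Existence of a consistent estimator}\label{s:main}

The three theorems below hold in both Case I and Case II.

\begin{thm}\label{t:rate}
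For every $\rho\in(0,1)$ there are $c,K>0$, depending only on $n,d,\rho$, such that for every $m$ and every class $\cD$
\begin{equation}\label{main}
r(\cD)\le\frac K{R(\cD_\rho)},\qquad r(\cD_\rho)\ge\frac c{R(\cD)}.
\end{equation}
Moreover, for suitable $f$ and $\tau$ the estimator of Section~\ref{s:est} satisfies
\begin{equation}\label{tail}
\Prob\bigl(\ell>x/R(\cD_\rho)\bigr)\le Ke^{-cx^2},\qquad x>0,
\end{equation}
whenever $S\in\cD$.
\end{thm}

For an increasing class in Case I, this reads
\[
\frac{c}{R(\rho^{-1}\cD)}\le r(\cD)\le\frac K{R(\rho\cD)}.
\]

\begin{thm}\label{t:cons}
\begin{enumerate}
\item If $\cD$ is estimable, then it is detectable. In fact $\alpha(\cD)\le3\sqrt{r(\cD)}$.
\item If $\cD_\rho$ is detectable for some fixed $\rho<1$, then $\cD$ is estimable.
\end{enumerate}
\end{thm}

\begin{rem}\label{r:slack}
One cannot take $\rho=1$ in part 2. In Case I with $n=d=1$ there is an increasing class that is detectable and not estimable; see Section~\ref{s:lower}.
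\end{rem}

The next theorem reduces the rank test to a test about one vector.

\begin{thm}\label{t:proj}
Let $\cA\subset\R^m$ be a class such that $Su\in\cA$ for all $S\in\cD$ and all unit vectors $u\in\R^n$. Then for every $\rho\in(0,1)$
\[
R(\cD)\ge c\,R(\cA_\rho),\qquad r(\cD)\le K/R(\cA_\rho).
\]
\end{thm}

Denote by $\cD(\cA)$ the set of all admissible $S$ with $Su\in\cA$ for all unit $u$.

\begin{exmp}
In Case I, let $\cA=\{s:\|s\|^2\ge\lambda\}$, so that $\cD(\cA)=\{S:\lambda_{\min}(S^\top S)\ge\lambda\}$. The statistic $\|y\|$ is $1$-Lipschitz, and $m+\|s\|^2-1\le(\bE_s\|y\|)^2\le m+\|s\|^2$. Gaussian concentration gives $R(\cA_\rho)\ge c\lambda/\sqrt{\lambda+m}$. We recover condition \eqref{shk} and the rate of \cite{CZ}. So \eqref{shk} corresponds to one particular test, the chi-square test.
\end{exmp}

\begin{exmp}
In Case II, suppose that for each $s\in\cA_\rho$ the average distribution function of the entries of $y\sim\bP_s$ differs from $\Phi$ by at least $\delta$ at some point. Apply the Kolmogorov test, and bound its errors by the Dvoretzky--Kiefer--Wolfowitz and Hoeffding inequalities. This gives $r(\cD(\cA))\le K/(\delta\sqrt m)$, a finite-sample form of Reiers\o l's non-normality condition.
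\end{exmp}

We now give three classes for which the criterion yields the exact condition. For $1/2<\beta<1$, define
\[
t^*(\beta)=\beta-\tfrac12\ \text{ if }\beta\le\tfrac34,\qquad t^*(\beta)=(1-\sqrt{1-\beta})^2\ \text{ if }\beta>\tfrac34.
\]
This is the detection boundary of Ingster \cite{In} and Donoho and Jin \cite{DJ}.

\begin{cor}[sparse designs]\label{c:sparse}
In Case I, fix $\beta\in(1/2,1)$ and $t>0$. Let $\cA$ consist of the vectors with at least $m^{1-\beta}$ entries of absolute value at least $\sqrt{2t\log m}$. For all $n$ and $d$, the class $\cD(\cA)$ is estimable if $t>t^*(\beta)$, and is not estimable if $t<t^*(\beta)$.
\end{cor}

This class contains designs whose smallest eigenvalue is of order $m^{1-\beta}\log m=o(\sqrt m)$. For $n\ge2$ their largest eigenvalue can be arbitrarily large.

\begin{cor}[ordered designs]\label{c:mono}
Let $n=1$ and $0<\lambda_m\le m$. Let $\cD$ consist of the admissible vectors $s$ with monotone entries and $\|s\|^2\ge\lambda_m$. In both cases, $\cD$ is estimable if and only if $\lambda_m/\sqrt{\log m}\to\infty$.
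\end{cor}

For comparison, Wald's grouping condition \cite{Wa} forces $\lambda_m$ to be of order $m$. The order $\sqrt{\log m}$ for detecting a monotone signal is known \cite{WWG}; we include a short proof that covers both cases.

\begin{cor}[designs with small kurtosis]\label{c:kurt}
In Case II, fix $\gamma$ with $3n/(n+2)<\gamma<3$, and let $0<\lambda_m\le m/2$. Let $\cA$ consist of the admissible vectors with $\|s\|^2\ge\lambda_m$ and $m\sum_is_i^4\le\gamma\|s\|^4$. For all $n$ and $d$, the class $\cD(\cA)$ is estimable if and only if $\lambda_m/m^{3/4}\to\infty$.
\end{cor}

\section{Sketch of the proof of Theorems \ref{t:rate}--\ref{t:proj}}\label{s:sketch}

Gaussian smoothing turns a test with error $\alpha$ into a separating function with margin $h$ of order $\sqrt{\log(1/\alpha)}$. The pseudo-observations \eqref{gq} then have two properties.

First, they lie within $O(1)$ of $V$, whatever the design is. The reason is that $\nabla F$ is an instrumental-variable moment, with $\nabla f$ as the instrument. For comparison, the unbounded function $f(Y)=\|Y\|_F^2/2$ gives $\nabla F(W)=(\bar C^\top\bar C-mI)W$, which contains the corrected Gram matrix used in \cite{Sh}. The plan of producing vectors in the signal subspace by a Gaussian identity, and fitting a subspace to them, comes from non-Gaussian component analysis \cite{BK}. Our bound uses the rotation argument of Maurey and Pisier \cite{Pi}.

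Second, they extend to distance $ch$ in every direction of $V$. The matrix $W_Q(b,0)$ has rank $n-1$, so $F$ is near $0$ there. If $Q$ almost spans $V$, then $F$ is near $h$ at $W_Q(b,1)$. For an ill-conditioned design, the whole increase may occur on a tiny part of the path. The integral over $t$ records it wherever it occurs, and the average over $b$ controls the other coordinates of $g_Q$. Hence a net of fixed size suffices, and the error is $O(1/h)$.

For the converse, we split a small part of the signal into about $r^{-2}$ artificial responses with random coefficients of order $r$. An estimator with risk $r$ recovers most of these coefficients. For a rank-deficient design, this has probability at most $e^{-c/r^2}$.

For Theorem~\ref{t:proj}, we give a large weight to $w\in\R^n$ if none of the signals $Sw,Sw/2,Sw/4,\dots$ is detected. A fixed share of the weight lies near the unit sphere if $S\in\cN$, and a much smaller share if $S\in\cD$. The random errors decrease geometrically with the scale, so the number of scales does not enter the bound.

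\section{Relevant classical results}\label{s:classical}

Each $\bP_S$ is a $1$-Lipschitz image of the standard Gaussian law. Gaussian concentration \cite{Le} therefore takes the following form.

\begin{thm}\label{t:conc}
Let $\Lambda$ be $1$-Lipschitz. Then $\bE_S\exp\{\lambda(\Lambda-\bE_S\Lambda)\}\le e^{\lambda^2/2}$ for all real $\lambda$. If $\bP_S(\Lambda\le a)\ge1/2$, then $\bP_S(\Lambda>a+x)\le e^{-x^2/2}$ for $x>0$.
\end{thm}

The next fact goes back to Bakry and Ledoux \cite{BL}.

\begin{lem}\label{l:lip}
Let $0\le\phi\le1$, and suppose that $q(y)=\E\,\phi(y+Z)$ takes values in $(0,1)$. Then $\Phi^{-1}\circ q$ is $1$-Lipschitz.
\end{lem}
\begin{proof}
The derivative of $q$ in a unit direction $e$ is $\E[\phi(y+Z)\langle e,Z\rangle]$. For a given value of $q(y)$, this is largest when $\phi(y+Z)$ is the indicator of $\{\langle e,Z\rangle>-\Phi^{-1}(q(y))\}$. So it is at most $\Phi'(\Phi^{-1}(q(y)))$.
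\end{proof}

\begin{lem}\label{l:comp}
Let $P$ and $P'$ be probability measures and let $\phi$ be a test.
\begin{enumerate}
\item $\int\phi\,dP+\int(1-\phi)\,dP'\ge\frac12e^{-\mathrm{KL}(P'\|P)}$, where $\mathrm{KL}$ is the Kullback--Leibler divergence.
\item Put $J=\int(dP'/dP)^2dP$. Then $\int\phi\,dP'\le(J\int\phi\,dP)^{1/2}$, and the total variation distance is at most $\sqrt{J-1}$. For $P=N(a,I)$ and $P'=N(a',I)$, one has $J=e^{\|a-a'\|^2}$.
\item Let two Gaussian matrices have $m$ independent rows, a fixed number of columns, the same mean, and row covariances $\Omega,\Omega'\to I$. If $\|\Omega-\Omega'\|=o(m^{-1/2})$, their total variation distance tends to $0$.
\end{enumerate}
\end{lem}

Part 1 is the Bretagnolle--Huber inequality \cite[Chapter 2]{Ts}. Part 2 follows from the Cauchy--Schwarz inequality. Part 3 follows from Pinsker's inequality, because $\mathrm{KL}=O(m\|\Omega-\Omega'\|^2)$.

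\begin{thm}[Ingster \cite{In}; see also \cite{DJ}]\label{t:ing}
If $1/2<\beta<1$ and $0<t<t^*(\beta)$, then the total variation distance between $N(0,1)^{\otimes m}$ and $\bigl((1-m^{-\beta})N(0,1)+m^{-\beta}N(\sqrt{2t\log m},1)\bigr)^{\otimes m}$ tends to $0$.
\end{thm}

\section{Appendix: Proofs}\label{s:proofs}

\subsection{From a test to a separating function}

\begin{lem}\label{l:smooth}
Let $0<\tau<1$, $\sigma=\sqrt{1-\tau^2}$ and $0<a<1/4$. Suppose that $\bE_S\phi\le a$ for $S\in\cN$, and $\bE_{\tau S}\phi\ge3/4$ for $S\in\cD$. Put
\[
h=\frac{\sigma}{3\tau}\Phi^{-1}(1-2a),\qquad
\Lambda(Y)=\frac\sigma\tau\Phi^{-1}\bigl(\E_Z\phi(\tau Y+\sigma Z)\bigr).
\]
Then $f=\min\{h,(\Lambda+2h)_+\}$ separates $\cD$ with margin $h$.
\end{lem}
\begin{proof}
Put $q(Y)=\E_Z\phi(\tau Y+\sigma Z)$. The laws $\bP_0$ and $\bP_{\tau S}$ have densities, so $\phi$ is neither almost everywhere $0$ nor almost everywhere $1$. Hence $0<q<1$, and $\Lambda$ is $1$-Lipschitz by Lemma~\ref{l:lip}. By \eqref{rule}, $\bE_Sq=\bE_{\tau S}\phi$. Markov's inequality gives
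\[
\bP_S(\Lambda\le-3h)=\bP_S(q\le2a)\ge\tfrac12\quad(S\in\cN),\qquad
\bP_S(\Lambda\ge0)=\bP_S(q\ge\tfrac12)\ge\tfrac12\quad(S\in\cD).
\]
Now $f>0$ means $\Lambda>-2h$, and $f<h$ means $\Lambda<-h$. Apply Theorem~\ref{t:conc} to $\Lambda$ and to $-\Lambda$.
\end{proof}

For small $a$ we have $\Phi^{-1}(1-2a)\ge\sqrt{\log(e/a)}$. Also $\alpha(\cD_\rho)>0$ for $\rho<1$, since $\bP_{\rho S}$ and $\bP_0$ are equivalent. So there is a test with total error at most $2\alpha(\cD_\rho)$. Since $\tau\cD_{\rho/\tau}\subset\cD_\rho$ for $\rho<\tau<1$, the lemma gives
\begin{equation}\label{sep}
R(\cD_\rho)\ge K\quad\Longrightarrow\quad\cD_{\rho/\tau}\text{ is separated with a margin }h\ge cR(\cD_\rho).
\end{equation}
Conversely, if $f$ separates $\cD$ with margin $h$, the test $\mathbf 1\{f>0\}$ shows that
\begin{equation}\label{sep2}
\alpha(\cD)\le2e^{-h^2/2},\qquad R(\cD)\ge h/\sqrt2.
\end{equation}

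\subsection{Bounds for the pseudo-observations}

In this subsection $\bar C\sim\bP_{SU^\top}$, where $U$ is a frame, and $V=\spn U$. The objects $F$, $G$, $\widehat L$ are built from a $1$-Lipschitz function $f$ with values in $[0,h]$.

\begin{lem}\label{l:noise}
For every admissible $S$, the variable $\xi=\|GP_{V^\perp}\|$ satisfies $\Prob(\xi>x)\le Ke^{-cx^2}$ for $x>0$.
\end{lem}
\begin{proof}
Fix $W$ with $\|W\|\le1-\eta$. Put
\[
D=(I-W^\top W)^{1/2},\qquad Y=\bar CW+ZD,\qquad C^*=\bar C-ZD^{-1}W^\top.
\]
For a $p\times n$ matrix $E$, let $W_t=W+tE$ and $D_t=D-tD^{-1}W^\top E$. The terms linear in $t$ cancel in $W_t^\top W_t+D_t^\top D_t$, so this matrix is $I+O(t^2)$. A Gaussian integral of $f$ is smooth in the mean and in the nonsingular covariance. Hence
\[
F(W_t)=\E_Zf(\bar CW_t+ZD_t)+O(t^2)=\E_Zf(Y+tC^*E)+O(t^2).
\]
The function $f$ is differentiable almost everywhere, and $Y$ has a density given $\bar C$. By dominated convergence,
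\begin{equation}\label{grad}
\nabla F(W)=\E_Z\bigl[C^{*\top}\nabla f(Y)\bigr].
\end{equation}

Let $v\in V^\perp$ be a unit vector. In both cases, the row covariance of $\bar C$ maps $v$ to itself. The pair $(C^*v,Y)$ is Gaussian with independent rows, and $\E\,C^*v=0$. Within a row, the covariance of $C^*v$ and $Y$ is $v^\top W-v^\top WD^{-1}D=0$. So $C^*v$ is independent of $Y$. Its entries have variance
\[
1+\|D^{-1}W^\top v\|^2=v^\top(I-WW^\top)^{-1}v\le1/\eta.
\]
Since $\|\nabla f(Y)e_n\|\le1$, formula \eqref{grad} and Jensen's inequality give
\[
\E\exp\{\lambda v^\top\nabla F(W)e_n\}\le\E\exp\{\lambda(C^*v)^\top\nabla f(Y)e_n\}\le e^{\lambda^2/(2\eta)}.
\]
By Jensen's inequality again, $v^\top g_Q$ obeys the same bound. A union bound over $Q\in\cQ$ and over an orthonormal basis of $V^\perp$ finishes the proof.
\end{proof}

\begin{prop}\label{p:core}
If $f$ separates $\cD_\tau$ with margin $h$ and $S\in\cD$, then
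\[
\Prob\bigl(\sn{\widehat L(\bar C)}{V^\perp}>x/h\bigr)\le Ke^{-cx^2},\qquad x>0.
\]
\end{prop}
\begin{proof}
\emph{1.} Let $Q=[Q_1,u]\in\cQ$. The chain rule and integration by parts in $b$ give
\begin{align*}
u^\top g_Q&=\int\bigl\{F(W_Q(b,1))-F(W_Q(b,0))\bigr\}\pi(b)\,db,\\
Q_1^\top g_Q&=-\kappa\int_0^1\!\!\int F(W_Q(b,t))\nabla\pi(b)\,db\,dt.
\end{align*}
Since $0\le F\le h$, we always have $|u^\top g_Q|\le h$ and $\|Q^\top g_Q\|\le K_0h$.

\emph{2.} Call $Q$ \emph{good} if $\|Q-Q^*\|\le\varepsilon$ for some frame $Q^*$ spanning $V$. By \eqref{rule}, $\E F(W)=\bE_{SU^\top W}f$. The matrix $W_Q(b,0)$ has rank $n-1$, so
\[
\E F(W_Q(b,0))\le he^{-h^2/2}.
\]
Next, $W_Q(b,1)=\kappa Q+Q_1be_n^\top$. For good $Q$, the matrix $U^\top Q^*$ is orthogonal, so the smallest singular value of $U^\top W_Q(b,1)$ is at least $\kappa-\varepsilon-\eta\ge\tau$. Thus $SU^\top W_Q(b,1)\in\cD_\tau$, and
\[
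\E F(W_Q(b,1))\ge h-he^{-h^2/2}.
\]
Apply Markov's inequality to $h-u^\top g_Q\ge0$. With probability at least $1-4|\cQ|e^{-h^2/2}$,
\begin{equation}\label{good}
u^\top g_Q\ge h/2\quad\text{for all good }Q.
\end{equation}

\emph{3.} Assume \eqref{good} and $\xi\le h$. Take a unit vector $u^*\in V$. Choose a frame $Q^*$ spanning $V$ with last column $u^*$, and $Q\in\cQ$ with $\|Q-Q^*\|\le\varepsilon$. Then
\[
\|g_Q\|\le\|Q^{*\top}g_Q\|+\xi\le K_0h+\varepsilon\|g_Q\|+h,
\]
so $\|g_Q\|\le4K_0h$. It follows that $u^{*\top}g_Q\ge h/2-4\varepsilon K_0h\ge h/4$. Therefore $\|Gw\|\ge h\|w\|/4$ for all $w\in V$.

\emph{4.} Since $\dim V^\perp=d$, the min-max theorem gives $\|Gw\|\le\xi$ for every unit $w\in\widehat L$. Hence
\[
\tfrac h4\|P_Vw\|\le\|Gw\|+\|GP_{V^\perp}w\|\le2\xi.
\]
So \eqref{good} implies $\sn{\widehat L}{V^\perp}\le8\xi/h$; for $\xi>h$ this bound is trivial. For $x\le h$, the assertion follows from Lemma~\ref{l:noise} and $e^{-h^2/2}\le e^{-x^2/2}$. For $x>h$, the event in question is empty.
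\end{proof}

\subsection{Proof of the upper bounds}

We prove \eqref{tail}. Integration in $x$ then gives the first inequality in \eqref{main}, and hence part 2 of Theorem~\ref{t:cons}.

Since $\ell\le1$, we may assume that $R(\cD_\rho)$ is large. Put $\tau=\rho^{1/3}$ and $\sigma=\sqrt{1-\tau^2}$. By \eqref{sep}, some $f$ separates $\cD_{\tau^2}$ with a margin $h\ge cR(\cD_\rho)$. In Case I, apply Proposition~\ref{p:core} to $\bar C=C\Sigma^{-1/2}$, noting that $\cD_\tau\subset\cD_{\tau^2}$. This proves \eqref{tail} for the estimator \eqref{est1}.

In Case II we must account for replacing $\Gamma$ by $\widehat\Gamma$. We show that the noise added in \eqref{est2} absorbs the difference.

\emph{1. The margin is at most $K\sqrt m$.} For $S\in\cD$ we have $\tau S\in\cD_{\tau^2}$, and
\[
\mathrm{KL}(\bP_{\tau S}\|\bP_0)=-\frac m2\log\det\bigl(I-\tau^2S^\top S/m\bigr)\le\frac{mn}2\log\frac1{1-\tau^2}.
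\]
Lemma~\ref{l:comp}(1) and \eqref{sep2} give $h\le K\sqrt m$.

\emph{2. The error in $\widehat\Gamma$.} Put $\bar C=C\Gamma^{-1/2}$, $\bar\Gamma=\bar C^\top\bar C/m$ and
\[
\Delta=\sqrt m\,\|\bar\Gamma^{1/2}-I\|=\max_{\|w\|=1}\bigl|\|\bar Cw\|-\sqrt m\bigr|.
\]
For unit $w$, the variable $\|\bar Cw\|^2$ has mean $m$ and variance at most $6m$. By polarization, $\E\|\bar C^\top\bar C-mI\|\le K\sqrt m$, so $\E\Delta\le K$. As $\Delta$ is a $1$-Lipschitz function of $\bar C$, Theorem~\ref{t:conc} gives $\Prob(\Delta>y)\le Ke^{-cy^2}$.

\emph{3. Comparison with exact standardization.} The matrix $O_1=\bar\Gamma^{1/2}\Gamma^{1/2}\widehat\Gamma^{-1/2}$ is orthogonal; set $O_1=I$ if $\widehat\Gamma$ is singular. Then $O_2=O_1O$ is uniformly distributed and independent of $C$. The argument of $\widehat L$ in \eqref{est2} is
\[
C'=\tau\bar C\bar\Gamma^{-1/2}O_2+\sigma Z.\qquad\text{Put}\quad C''=\tau\bar CO_2+\sigma Z.
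\]
Let $\mathcal B$ be the set of $m\times p$ matrices $M$ with $\sn{O_2\widehat L(M)}{V^\perp}>x/h$. Given $O_2$, the law of $C''$ is $\bP_{\tau SU^\top O_2}$. Since $(\tau\cD)_\tau\subset\cD_{\tau^2}$, Proposition~\ref{p:core} applies to the class $\tau\cD$. It gives $\Prob(C''\in\mathcal B)\le Ke^{-cx^2}$.

Given $C$ and $O_2$, the matrices $C'$ and $C''$ are Gaussian with covariance $\sigma^2I$. The singular value decomposition of $\bar C$ shows that their means differ by at most $\sqrt p\,\Delta$ in the Frobenius norm. For $y<\sqrt m$, the matrix $\widehat\Gamma$ is nonsingular on $\{\Delta\le y\}$. Lemma~\ref{l:comp}(2) and Jensen's inequality then give
\[
\Prob(C'\in\mathcal B,\ \Delta\le y)\le e^{py^2/(2\sigma^2)}\,\Prob(C''\in\mathcal B)^{1/2}.
\]
Let $x\le h$ and $y=c_1x$ with a small constant $c_1$. By step 1, $y/\sqrt m<x/h\le1$. Outside an event of probability $Ke^{-cx^2}$, we have both $\Delta\le y$ and $C'\notin\mathcal B$.

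\emph{4. The loss.} We have $\spn{\Gamma^{1/2}\hXe}=\bar\Gamma^{-1/2}O_2\widehat L(C')$. A unit vector $w$ in this space is within $\Delta/\sqrt m$ of $\bar\Gamma^{1/2}w\in O_2\widehat L(C')$. So $\ell\le2x/h$ outside the exceptional event. This proves \eqref{tail}.\qed

\subsection{Proof of the lower bounds}\label{s:lower}

Let $\bar C\sim\bP_{SU^\top}$. Put $C=\bar C\Sigma^{1/2}$ and $\Gamma=\Sigma$ in Case I. Put $C=\bar C$ and $\Gamma=I$ in Case II. Then $C$ follows model \eqref{model}, with standardized design $S$ and $V=\spn U$, provided that the first $n$ columns of $U^\top\Gamma^{1/2}$ are linearly independent. Call such $V$ \emph{generic}.

Thus an estimator with risk at most $r$ on a class gives a rule $\widehat V(\bar C)=\spn{\Gamma^{1/2}\hXe}^\perp$ such that
\begin{equation}\label{ruleV}
\E\sn{\widehat V(\bar C)}{V}\le r
\end{equation}
for all $S$ in the class and all generic $V$. The tests below use auxiliary randomness. Averaging over it gives tests as defined in Section~\ref{s:model}.

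\begin{proof}[Proof of the second inequality in \eqref{main}]
Since $R\ge1$, we may assume that $r(\cD_\rho)$ is small. Take a small $r>r(\cD_\rho)$ and a rule satisfying \eqref{ruleV} on $\cD_\rho$. Put
\[
\tau=\sqrt\rho,\qquad\theta=256nr\le1,\qquad N=\lfloor(1-\tau^2)/\theta^2\rfloor\ge c/r^2.
\]
For $x\in\R^n$, let $V(x)$ be the row space of $[I,\,xe_1^\top]$, where $e_1\in\R^d$. It is generic for almost all $x$, because the relevant determinant is a polynomial in $x$ that does not vanish at $0$. We have $(x,-e_1)\in V(x)^\perp$ and $(a,\,e_1x'^\top a)\in V(x')$ for all $a\in\R^n$. Their inner product is $a^\top(x-x')$. Therefore
\begin{equation}\label{sinx}
\sn{V(x)}{V(x')}\ge\|x-x'\|/2\qquad\text{if }\|x\|,\|x'\|\le1.
\end{equation}

\emph{The test.} Given $Y$, draw $x_1,\dots,x_N$ independently and uniformly from the ball $\{\|x\|\le\theta\}$. Put $M=\tau[I,\,x_1e_1^\top,\dots,x_Ne_1^\top]$. Then $\|M\|^2\le\tau^2(1+N\theta^2)\le1$. Split $Y\circ M$ into the corresponding blocks $[Y_0,Y_1,\dots,Y_N]$, and put $\widehat V_j=\widehat V([Y_0,Y_j])$. Call $j$ a \emph{success} if $\sn{\widehat V_j}{V(x_j)}\le8r$. Reject if there are at least $N/2$ successes.

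\emph{Power.} Let $Y\sim\bP_{\tau S}$ with $S\in\cD$. Given $x_j$, the law of $[Y_0,Y_j]$ is $\bP_{\rho S[I,\,x_je_1^\top]}$. Its subspace is $V(x_j)$, and its standardized design is $\rho S(I+x_jx_j^\top)^{1/2}\in\cD_\rho$. By \eqref{ruleV}, each $j$ fails with probability at most $1/8$. By Markov's inequality, the test rejects with probability at least $3/4$.

\emph{Size.} Let $Y\sim\bP_S$ with $Su=0$ and $\|u\|=1$. The matrix $SM$ depends on $x_j$ only through $x_j'=(I-uu^\top)x_j$. Condition on all $x_j'$ and all $\widehat V_j$. The numbers $u^\top x_j$ are then still independent and uniform on $[-l_j,l_j]$, where $l_j=(\theta^2-\|x_j'\|^2)^{1/2}$. By \eqref{sinx}, the values of $u^\top x_j$ that give a success form a set of diameter at most $32r$. So the conditional probability of a success is at most $16r/l_j$.

The variables $l_j$ are independent. If $\mathrm v_k$ is the volume of the unit ball in $\R^k$, then $\E(1/l_j)=2\mathrm v_{n-1}/(\mathrm v_n\theta)\le n/\theta$. Here $\mathrm v_n\ge2\mathrm v_{n-1}/n$ because the ball contains a double cone. Hence any given $k$ indices are all successes with probability at most $(16nr/\theta)^k=16^{-k}$. The size of the test is at most $2^N16^{-N/2}=2^{-N}$.

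By Lemma~\ref{l:smooth}, $\cD$ is separated with a margin $h\ge c\sqrt N$. By \eqref{sep2}, $R(\cD)\ge c/r$. Let $r$ decrease to $r(\cD_\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cons}, part 1]
Let $r>r(\cD)$ and take a rule satisfying \eqref{ruleV} on $\cD$. Given $Y\sim\bP_S$, draw a uniformly distributed frame $U$ and put $\bar C=Y\circ U^\top$. Reject if $\sn{\widehat V(\bar C)}U\le\sqrt r$. For $S\in\cD$, the test accepts with probability at most $\sqrt r$.

Let $Su=0$ with $\|u\|=1$. Draw a uniform unit vector $v$ orthogonal to $\spn U$, and put
\[
U_\omega=U(I-uu^\top)+(Uu\cos\omega+v\sin\omega)u^\top .
\]
Each $U_\omega$ is a uniformly distributed frame, and $SU_\omega^\top=SU^\top$. So the law of $(\bar C,U_\omega)$ does not depend on $\omega$. On the other hand, $\sn{U_\omega}{U_{\omega'}}=|\sin(\omega-\omega')|$. Hence $\sn{\widehat V(\bar C)}{U_\omega}\le\sqrt r$ holds for at most a fraction $2\sqrt r$ of the angles $\omega$. Averaging over $\omega$ shows that the size is at most $2\sqrt r$.
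\end{proof}

\begin{proof}[Proof of Remark~\ref{r:slack}]
Take $\Sigma=I$. Fix $h,\mu>0$, and put $\chi=\cosh(\mu^2)-1$ and $\theta=h/\sqrt{m\chi}$. Let $\cD$ consist of the vectors with at least $m\theta/2$ entries of absolute value at least $\mu$.

The statistic $T=\sum_i(e^{-\mu^2/2}\cosh(\mu y_i)-1)$ has mean $0$ and variance $m\chi$ under $\bP_0$. It is stochastically increasing in each $|s_i|$. At the least favorable $s\in\cD$, its mean is at least $h\sqrt{m\chi}/2$ and its variance is $m\chi+O(\sqrt m)$. Chebyshev's inequality gives $\limsup_m\alpha(\cD)\le32/h^2$.

Now draw an angle $\omega$ uniformly from $[0,0.1]$. Given $\omega$, let the rows of $C_0$ be independent, equal to $\pm\mu(\cos\omega,\sin\omega)$ with probability $\theta/2$ each, and to $0$ otherwise. The design is in $\cD$ with probability tending to $1$. The likelihood ratio of this mixture with respect to pure noise has second moment at most
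\[
\E\exp\bigl\{h^2\bigl(\cosh(\mu^2\cos(\omega-\omega'))-1\bigr)/\chi\bigr\},
\]
where $\omega'$ is an independent copy of $\omega$. For fixed $h$, this tends to $1$ as $\mu\to\infty$, by dominated convergence. The same holds for the interval $[1,1.1]$.

Choose $\mu=\mu(h)$ so that the second moments are at most $1+1/h$, and let $h\to\infty$ slowly enough with $m$. Then $\cD$ is detectable. By Lemma~\ref{l:comp}(2), the total variation distance between the two mixtures tends to $0$. Their angles are separated, so $\cD$ is not estimable.
\end{proof}

\subsection{Proof of Theorem~\ref{t:proj}}

We may assume that $R(\cA_\rho)$ is large; in particular $0\notin\cA$. Put $\tau=\sqrt\rho$. By \eqref{sep}, some $f\colon\R^m\to[0,h]$ separates $\cA_\tau$ with a large margin $h\ge cR(\cA_\rho)$. Let $\mathbb B$ be the closed unit ball in $\R^n$, and put $\mathbb B'=\{w\in\mathbb B:\|w\|\ge\tau\}$. For $Y\sim\bP_S$ and $w\in\mathbb B$, define
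\[
\widehat H(w)=\E_Zf(Y\circ w),\qquad H(w)=\E\widehat H(w)=\bE_{Sw}f,
\]
\[
\Psi(w)=\sum_{k\ge0}|H(2^{-k}w)-H(0)|,\qquad
\widehat\Psi(w)=\sum_{k\ge0}|\widehat H(2^{-k}w)-H(0)|.
\]
The number $H(0)=\bE_0f$ is known. Both series converge, because $|\widehat H(w)-H(0)|\le\|Yw\|+\|w\|^2\sqrt m$.

Choose an integer $j$ with $2^{-j}\le(1-\tau)/2$. Put $a=2^{-jn}$, and define $L$ by $2^ne^{-L/2}=a/8$. Consider the weights $\psi=e^{-L\Psi/h}$ and $\widehat\psi=e^{-L\widehat\Psi/h}$. They satisfy
\begin{equation}\label{double}
\psi(w)=e^{-L|H(w)-H(0)|/h}\,\psi(w/2)\le\psi(w/2).
\end{equation}

\emph{1. Designs in $\cD$.} For $w\in\mathbb B'$ we have $Sw\in\cA_\tau$. So $H(w)-H(0)\ge h(1-2e^{-h^2/2})\ge h/2$. By \eqref{double},
\[
\int_{\mathbb B'}\psi\le e^{-L/2}\int_{\mathbb B}\psi(w/2)\,dw\le\frac a8\int_{\mathbb B}\psi.
\]

\emph{2. Designs in $\cN$.} Let $Su=0$ with $\|u\|=1$. The weight $\psi(w)$ depends on $w$ only through $Sw$. Translation by $\frac{1+\tau}2u$ maps $2^{-j}\mathbb B$ into $\mathbb B'$. By \eqref{double},
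\[
\int_{\mathbb B'}\psi\ge\int_{2^{-j}\mathbb B}\psi=a\int_{\mathbb B}\psi(2^{-j}w)\,dw\ge a\int_{\mathbb B}\psi.
\]

\emph{3. The test.} Reject if $\int_{\mathbb B'}\widehat\psi<\frac a2\int_{\mathbb B}\widehat\psi$. By steps 1 and 2, the decision is correct whenever
\begin{equation}\label{close}
\int_{\mathbb B}|\widehat\psi-\psi|\le\frac a8\int_{\mathbb B}\psi.
\end{equation}
Put $\zeta(w)=\sum_{k\ge0}|(\widehat H-H)(2^{-k}w)|$. Then $|\widehat\psi-\psi|\le\psi\,(e^{L\zeta/h}-1)$. The variable $\widehat H(2^{-k}w)$ is a $2^{-k}$-Lipschitz function of $Y$. Convexity and Theorem~\ref{t:conc} give, for $\lambda>0$,
\[
\E e^{\lambda\zeta(w)}\le\sum_{k\ge0}2^{-k-1}\,\E\exp\bigl\{\lambda2^{k+1}|(\widehat H-H)(2^{-k}w)|\bigr\}\le2e^{2\lambda^2}.
\]
Let $\nu$ be the probability measure on $\mathbb B$ with density proportional to $\psi$; it is nonrandom. Put $b=\log(1+a/8)$ and $q=bh^2/(4L^2)$. Since $h$ is large, $q\ge1$. By the inequalities of Markov and Jensen, \eqref{close} fails with probability at most
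\[
\Prob\Bigl(\int e^{L\zeta/h}d\nu>e^b\Bigr)\le e^{-qb}\int\E e^{qL\zeta/h}d\nu\le2e^{-b^2h^2/(8L^2)}.
\]
Thus $R(\cD)\ge ch$, which is the first assertion.

\emph{4. The risk.} Let $S\in\cD_\tau$, so that $SM\in\cD$ with $\|M\|\le1/\tau$. The matrix $M$ is invertible because $0\notin\cA$. Any unit $u$ equals $Mx$ with $\|x\|\ge\tau$. Then $Su/\|x\|\in\cA$, so $Su\in\cA_\tau$. Theorem~\ref{t:rate} and the first assertion, applied to $\cD_\tau$ and $\cA_\tau$, give
\[
r(\cD)\le K/R(\cD_\tau)\le K/R((\cA_\tau)_\tau)\le K/R(\cA_\rho).
\]
This completes the proof.\qed

\subsection{Proof of the corollaries}

For sufficiency we check that $\cA_\rho$ is detectable and use Theorem~\ref{t:proj}. For necessity we check that the class is not detectable and use Theorem~\ref{t:cons}.

In the last two proofs we use the following consequence of Lemma~\ref{l:comp}(2). Suppose that a random $S$ belongs to $\cD$ with probability tending to $1$. Suppose also that the mixture $\E\,\bP_S$ is within $o(1)$, in total variation, of a law whose likelihood ratio with respect to $\bP_0$ has a bounded second moment. Then $\cD$ is not detectable. It suffices that this holds along a subsequence.

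\begin{proof}[Proof of Corollary~\ref{c:sparse}]
\emph{Sufficiency.} Passing from $\cA$ to $\cA_\rho$ replaces $t$ by $\rho^2t$. So it is enough to show that $\cA$ is detectable when $t^*(\beta)<t<1$. Following \cite{DJ}, put $q=\min(4t,1)$ and $T=\#\{i:y_i^2>2q\log m\}$. Then $\bE_0T=m^{1-q+o(1)}$. The probability that $y_i^2>2q\log m$ increases with $|s_i|$. Hence, uniformly in $s\in\cA$,
\[
\Delta_s:=\bE_sT-\bE_0T\ge m^{1-\beta-(\sqrt q-\sqrt t)^2+o(1)},\qquad\operatorname{var}_sT\le\bE_0T+\Delta_s.
\]
The condition $t>t^*(\beta)$ gives $1-\beta-(\sqrt q-\sqrt t)^2>(1-q)/2$. By Chebyshev's inequality, the test that rejects for $T>\bE_0T+\frac12\inf_s\Delta_s$ has errors tending to $0$.

\emph{Necessity.} Choose $\beta'\in(1/2,\beta)$ and $t'$ with $t<t'<t^*(\beta')$. Take $n-1$ disjoint blocks of $\lceil m^{1-\beta}\rceil$ rows. For $j<n$, let the $j$th column of $S$ equal $m$ on the $j$th block and $0$ elsewhere. Let the last column vanish on these blocks. On the remaining $m'\sim m$ rows, let its entries be independent, equal to $\sqrt{2t'\log m'}$ with probability $(m')^{-\beta'}$ and to $0$ otherwise.

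With probability tending to $1$, the last column has at least $m^{1-\beta}$ nonzero entries, and then $S\in\cD(\cA)$ for large $m$. Indeed, if $u_n^2\ge\sqrt{t/t'}$, the last column supplies the required entries of $Su$. Otherwise some $|u_j|$ with $j<n$ is bounded away from $0$, and the $j$th block supplies them.

Let $S'\in\cN$ be obtained by setting the last column to zero. By Theorem~\ref{t:ing}, the total variation distance between $\E\,\bP_S$ and $\bP_{S'}$ tends to $0$. So the class is not detectable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:mono}]
\emph{Sufficiency.} Here $\cA=\cD$, and passing to $\cA_\rho$ replaces $\lambda_m$ by $\rho^2\lambda_m$. Let $\Pi$ be the projector onto the span of the indicators of the first $2^j$ and of the last $2^j$ indices, for $1\le2^j\le m$. Its rank $k$ is $O(\log m)$.

We claim that $\|\Pi s\|^2\ge\|s\|^2/4$ for monotone $s$. By symmetry, assume that $s$ is nonincreasing and $\|s_+\|^2\ge\|s\|^2/2$. The block of indices in $(2^{j-1},2^j]$ has at least $2^{j-1}$ elements, and the mean of $s$ over it is at least $s_{2^j}$. Hence
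\[
\|\Pi s\|^2\ge\sum_j2^{j-1}(s_{2^j})_+^2\ge\|s_+\|^2/2,
\]
which proves the claim. The statistic $\|\Pi y\|^2$ has mean $k$ and variance $2k$ under $\bP_0$. Under $\bP_s$, in both cases, its mean is at least $k+(1/4-k/m)\|s\|^2$ and its variance is at most $2k+4\|s\|^2$. Chebyshev's inequality gives detectability when $\lambda_m/\sqrt{\log m}\to\infty$.

\emph{Necessity.} Suppose that $\lambda_m=O(\sqrt{\log m})$ along a subsequence. Put $k=\lfloor\log_4m\rfloor$ and $\theta=k^{-1/2}$. For $1\le j\le k$, let $v_j$ be $2^{-j}$ times the indicator of the first $4^j$ indices. Then $v_j^\top v_l=2^{-|j-l|}$. Let $\epsilon_j$ be independent Bernoulli variables with mean $\theta$, and put $s=\mu\sum_j\epsilon_jv_j$ and $N=\sum_j\epsilon_j$. The vector $s$ is monotone, $\mu^2N\le\|s\|^2\le3\mu^2N$, and $N/\sqrt k\to1$ in probability. So for a large constant $\mu$ we have $s\in\cD$ with probability tending to $1$.

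In Case I, the second moment of the likelihood ratio is $\E e^{s^\top s'}$, where $s'$ is an independent copy of $s$. The numbers $w_l=\sum_j\epsilon_j2^{-|j-l|}$ satisfy $w_l\le3$ and $\sum_lw_l\le3N$. With $A=e^{3\mu^2}$, convexity gives $e^{\mu^2w_l}-1\le Aw_l/3$. Therefore
\[
\E e^{s^\top s'}=\E\prod_l\bigl(1+\theta(e^{\mu^2w_l}-1)\bigr)\le\E e^{A\theta N}=\bigl(1+\theta(e^{A\theta}-1)\bigr)^k=O(1).
\]
Since $\|s\|^2=O(\log m)$, Lemma~\ref{l:comp}(3) transfers the conclusion to Case II.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:kurt}]
\emph{Sufficiency.} Again, passing to $\cA_\rho$ replaces $\lambda_m$ by $\rho^2\lambda_m$. Put $T=\sum_i(y_i^4-6y_i^2+3)$ and $D_s=\|s\|^4/m$. Under $\bP_0$, the statistic $T$ has mean $0$ and variance $24m$. For $s\in\cA_\rho$, a direct calculation gives
\[
\bE_sT=\sum_is_i^4-3D_s\le-(3-\gamma)D_s,\qquad
\operatorname{var}_sT\le K\sum_i(1+s_i^6)\le K(m+D_s^{3/2}).
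\]
If $\lambda_m/m^{3/4}\to\infty$, then $\inf_sD_s/\sqrt m\to\infty$, and Chebyshev's inequality gives detectability.

\emph{Necessity.} Suppose that $\lambda_m\le Lm^{3/4}$ along a subsequence, and put $v=2Lm^{-1/4}$. Let the rows of $S$ be independent and uniform on the sphere of radius $\sqrt{nv}$ in $\R^n$. A unit projection of a row has second moment $v$ and fourth moment $3nv^2/(n+2)$. By the law of large numbers for the finitely many mixed moments of orders $2$ and $4$, we have $S\in\cD(\cA)$ with probability tending to $1$.

Also $\sqrt m\,\|S^\top S/m-vI\|\to0$ in probability. By Lemma~\ref{l:comp}(3), we may replace the row covariance by $(1-v)I$. The observed rows are then independent and identically distributed. The second moment of the likelihood ratio is $J^m$, where a Gaussian integration gives
\[
J=(1-v^2)^{-n/2}\,\E\exp\frac{a^\top a'-nv^2}{1-v^2}
\]
for two independent rows $a,a'$ of $S$. The variable $a^\top a'$ is symmetric, is bounded by $nv$, and has variance $nv^2$. Hence
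\[
\log J=\tfrac12nv^2-nv^2+\tfrac12nv^2+O(v^4)=O(1/m),
\]
and $J^m$ is bounded.
\end{proof}

\section{Conclusion}

In the Gaussian functional errors-in-variables model, estimating the regression coefficients and testing the rank of the design have the same threshold. The error exponent of the test also gives the minimax rate. Both statements hold for every class of designs, with known or unknown error covariance, up to a scale factor arbitrarily close to $1$. In particular, each result on signal detection in the Gaussian sequence model yields a consistency theorem for model \eqref{model}, with no condition on the largest eigenvalue.

Three limitations remain. The proofs use Gaussian errors, so they do not replace Theorem~\ref{t:shk} under its moment assumptions. The estimator depends on the class through the test, and we do not claim that it is cheap to compute. The constants depend on $n$ and $d$, so models with a growing number of variables are not covered.

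\end{document}
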